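# The Exact Minimax Constant for Linear Bandits with Shared Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the minimax regret, including its constant, for multi-task linear bandits with shared representation. A player faces $M$ concurrent tasks on the unit ball of $\mathbb R^d$ for $T$ rounds. The task parameters are unit vectors in an unknown $k$-dimensional subspace. Put $\Gamma=d\sqrt{kMT}+kM\sqrt T$. Yang, Lei, Lee and Du [2022] obtained regret $\widetilde O(\Gamma)$ by an argument that needs diverse tasks. We give a polynomial-time algorithm with regret at most $(1+o(1))\Gamma$ on every instance, provided $k=o(d+M)$ and $T$ exceeds $k^2+d^2k/M$ by a polylogarithmic factor. We prove that the constant $1$ is optimal whenever, in addition, $k+d^2/M\to\infty$.

## 1 Introduction

Related bandit tasks can share the cost of learning a representation. In the linear model, two costs remain: finding the common subspace, and locating each task inside it. Yang et al. [2021] proved a lower bound of order

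$$\Gamma:=d\sqrt{kMT}+kM\sqrt T,$$

whose two terms correspond to these costs.

The main theorem of Yang et al. [2022, Theorem 4.1] is an upper bound $\widetilde O(\Gamma)$ on the unit ball. It leaves logarithmic factors and constants undetermined. Its proof also uses the diversity condition $\sigma_k(\Theta)\gtrsim\sqrt{M/k}$ on the parameter matrix, as Duong et al. [2024] observed. Without diversity, the best published bound we know for this model is $\widetilde O(d\sqrt{kMT}+M\sqrt{dkT})$ [Hu et al., 2021]. This leads to our question:

**What is the exact leading term of the regret when nothing is assumed about the spectrum of the tasks?**

We show that, in high dimension, it is $\Gamma$ itself.

### 1.1 Main Contributions

- **An upper bound with constant one.** Theorem 4.1 replaces $\widetilde O(\Gamma)$ by $(1+O(\epsilon))\Gamma$, uniformly over all parameter matrices of rank at most $k$. The bound is non-asymptotic and the algorithm runs in polynomial time. For fixed $\epsilon$, the horizon need only exceed by a power of $\log(2d/k)$ the point at which $\Gamma$ falls below the trivial regret $MT$. In particular, $T$ may be much smaller than $d$.

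- **The earlier rate without diversity.** Corollary 4.2 gives $\widetilde O(\Gamma)$ for all $d,k,M,T$. On the ball, this improves the bound of Hu et al. [2021] by a factor of up to $\sqrt{d/k}$.

- **A lower bound with the same constant.** Theorem 5.1 recovers both terms of $\Gamma$ simultaneously, each with leading coefficient one. Corollary 5.2 concludes that the minimax regret is $(1+o(1))\Gamma$.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 lists the cases left open. Appendix A contains the supporting lemmas and the proofs of the corollaries.

## 2 Related Work

**Representation learning.** Du et al. [2021] and Tripuraneni et al. [2021] analyze shared linear representations in supervised learning. For bandits, Cella et al. [2023] treat random contexts, and Lin and Moothedath [2026] work under incoherence. Duong et al. [2024, 2026] remove diversity when tasks arrive sequentially, with bounds containing a term of order at least $d(MT)^{2/3}$.

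**Bandits.** For a single task on the ball, Rusmevichientong and Tsitsiklis [2010] established the order $d\sqrt T$, using a Gaussian prior for the lower bound. Zhang et al. [2025] determined the minimax regret on ellipsoids up to universal constants.

**Most related works.** We use the model of Yang et al. [2022]. We also follow the plan of Yang et al. [2021, 2022]: estimate the subspace, estimate each task, and commit. Our audit stage adapts an idea from the lifelong algorithm of Yang et al. [2022], which uses the known norm to detect a missing direction.

Our subspace estimator is a noisy power method [Hardt and Price, 2014; Balcan et al., 2016]. Huang et al. [2021] used such methods in bandits, and Lattimore and Hao [2021] showed the value of adaptive exploration in a related problem. Four further ingredients are borrowed:

- oversampling and inverse Gaussian moments [Halko et al., 2011];
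- the leave-one-out bound on leverage scores [Cohen et al., 2015];
- estimation from signs [Plan and Vershynin, 2013];
- two-point perturbations [Kiefer and Wolfowitz, 1952].

Our technical contributions are a gap-free analysis of the power method that keeps the exact noise constant (Lemma 4.3), a schedule that makes all other costs lower order, and the matching lower bound.

## 3 Preliminaries

### 3.1 Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm. We write $a(j)$ for an entry of a vector and $A(j)$ for a column of a matrix. The projection onto the column space $\operatorname{col}A$ is $P_A$, and $P_A^\perp=I-P_A$.

The matrix $\operatorname{orth}(Y)$ has the shape of $Y$, and its nonzero columns form an orthonormal basis of $\operatorname{col}Y$. We set $\operatorname{dir}(z)=z/\|z\|$ and $\operatorname{dir}(0)=e_1$. The letters $C,c_0$ denote positive absolute constants, and $C$ may change between occurrences.

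We use three standard facts.

- A standard Gaussian $p\times q$ matrix satisfies $\mathbb E\|Z\|^2\le3(p+q)$ and $\mathbb E\|Z\|^4\le C(p+q)^2$. These follow from $\mathbb E\|Z\|\le\sqrt p+\sqrt q$ and Gaussian concentration.
- A central or noncentral chi-squared variable $X$ with $j\ge3$ degrees of freedom satisfies $\mathbb E[1/X]\le1/(j-2)$.
- The Donsker–Varadhan inequality states that $\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

### 3.2 Settings

Let $1\le k\le\min\{d,M\}$. The unknown matrix $\Theta=[\theta_1,\dots,\theta_M]\in\mathbb R^{d\times M}$ has unit columns and rank at most $k$. For $S\subseteq[M]$, its submatrix with columns in $S$ is $\Theta_S$.

The player knows $d,k,M,T$. In round $t$, it chooses an action $a_{t,m}$ in the unit ball for every task. It then observes the rewards $\langle a_{t,m},\theta_m\rangle+\eta_{t,m}$, where the noises are independent $\mathcal N(0,1)$ variables. Define

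$$\Delta_m(a)=1-\langle a,\theta_m\rangle,\qquad \mathfrak R(\Theta)=\mathbb E\sum_{t,m}\Delta_m(a_{t,m}),\qquad \mathfrak R^*=\inf_{\text{algorithms}}\ \sup_\Theta\ \mathfrak R(\Theta).$$

The target regret per action is

$$\rho:=\frac{\Gamma}{MT}=d\sqrt{\frac{k}{MT}}+\frac{k}{\sqrt T}.$$

## 4 Main Results for Multi-Task Linear Bandits: The Upper Bound

Fix $\epsilon\in(0,1/2]$ and set

$$L=\lceil\log_2(4d/k)\rceil,\qquad \lambda=10L/\epsilon,\qquad K=2k+2.$$

Note that $\lambda\ge20/\epsilon\ge40$ and $K\le4k$.

**Probes.** Each task has a unit *baseline* action $b$, initially $e_1$. To probe a unit vector $u$, write $u=c_1b+c_2u'$ with $u'$ a unit vector orthogonal to $b$. Then play the two actions

$$\sqrt{1-\epsilon/2}\;b\ \pm\ \sqrt{\epsilon/2}\;u'.$$

By Lemma A.1, their rewards yield an observation $\langle u,\theta_m\rangle+\mathcal N(0,1/\epsilon)$. Their regret exceeds that of playing $b$ twice by at most $(1+\epsilon)\epsilon/2$. We call this excess the *surcharge*.

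**Measurements.** We use three measurements of a task, each with a budget $n$.

- $\mathrm{Coord}(U,n)$ takes $U\in\mathbb R^{d\times j}$ with unit or zero columns. It probes each nonzero column $\lceil n/(j\epsilon)\rceil$ times and averages. After adding independent Gaussian noise as needed, it returns exactly $U^\top\theta_m+\mathcal N(0,(j/n)I_j)$.
- $\mathrm{Lin}(n)$ probes $q=\lceil n/\epsilon\rceil$ independent uniform unit vectors $u_i$ and obtains observations $y_i$. It returns $\frac dq\sum_i y_iu_i$.
- $\mathrm{Sign}(n)$ makes probes in the same way and returns $\frac1{\omega q}\sum_i\operatorname{sign}(y_i)u_i$. Here $\omega=\mathbb E[u(1)\operatorname{sign}(u(1)+g/\sqrt\epsilon)]$, for independent uniform $u$ and standard Gaussian $g$.

Every call uses fresh randomness. Measurements on different tasks run in parallel, and a task with no other instruction plays its baseline.

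> **Algorithm 1: $\mathrm{Subspace}(S,n)$.** Put $N=|S|$ and $n_0=n/\lambda$. Each measurement is made on all tasks in $S$.
>
> 1. Let $U_0=\operatorname{orth}(Z_0)$, where $Z_0$ is a standard Gaussian $d\times K$ matrix.
> 2. For $i=0,\dots,L$:
>    - Let $Y\in\mathbb R^{N\times K}$ have rows $\mathrm{Coord}(U_i,n_0)$. Set $V_i=\operatorname{orth}(Y)$.
>    - If $i<L$, let $\widetilde\Theta$ have columns $\mathrm{Sign}(n_0)$. Set $U_{i+1}=\operatorname{orth}(\widetilde\Theta V_i+Z)$, where $Z$ has independent $\mathcal N(0,3d/n_0)$ entries.
> 3. Let $\widehat\Theta$ have columns $\mathrm{Lin}(n)$. Set $\bar U=\operatorname{orth}(\widehat\Theta V_L)$.
> 4. Let $Y\in\mathbb R^{K\times N}$ have columns $\mathrm{Coord}(\bar U,n_0)$. Return the matrix $U\in\mathbb R^{d\times k}$ of the top $k$ left singular vectors of $\bar UY$. If the rank is below $k$, keep only those with nonzero singular value and pad with zero columns.

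Nearly all of the budget goes to step 3. The cheaper iterations before it find which combinations of tasks carry the signal.

The routine $\mathrm{Rough}(S,n)$ computes $U=\mathrm{Subspace}(S,n)$ and returns the action $\operatorname{dir}(U\,\mathrm{Coord}(U,n))$ for each task in $S$. It does nothing if $S$ is empty.

> **Algorithm 2.** Set
> $$N=\min\Big\{M,\Big\lfloor\frac{d^2}{\lambda^5k}\Big\rfloor\Big\},\qquad h=\lambda^{10}\rho,\qquad T_0=\lceil T/\lambda^9\rceil,$$
> $$n_1=\frac{T\rho}{\lambda^2},\qquad n_2=\frac{d\sqrt T}{N}\min\Big\{\sqrt{kM},\frac d\epsilon\Big\},\qquad n_3=\lambda^7T\rho.$$
>
> **Stage 1: Warm Start.** Run $\mathrm{Rough}([M],n_1)$. Its outputs $b_m$ become the baselines.
>
> **Stage 2: Subspace Exploration.** Draw a uniformly random set $S$ of $N$ tasks. Compute $U=\mathrm{Subspace}(S,n_2)$.
>
> **Stage 3: Per-Task Exploration.** On every task, play $b_m$ for $\lceil\lambda\sqrt T\rceil$ rounds, and let $\bar r_m$ be the average reward. With $U^{(m)}=\operatorname{orth}(P_{b_m}^\perp U)$, set
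> $$z_m=\bar r_mb_m+U^{(m)}\,\mathrm{Coord}(U^{(m)},k\sqrt T),\qquad \hat a_m=\operatorname{dir}(z_m).$$
>
> **Stage 4: Audit.** Play $\hat a_m$ for $T_0$ rounds. Let $\mathcal F$ be the set of tasks with average reward below $1-h/2$.
>
> **Stage 5: Repair and Commit.** Tasks outside $\mathcal F$ play $\hat a_m$ until the end. Tasks in $\mathcal F$ run $\mathrm{Rough}(\mathcal F,n_3)$ and then play its outputs until the end.

The warm start makes waiting cheap. Subsampling keeps the noise in the task directions small enough for Algorithm 1 to attain its sharp constant. The sample may represent a few tasks poorly. The audit finds them, and they are few enough to be handled by $\mathrm{Rough}$.

**Theorem 4.1.** *Suppose that $d\ge\lambda^8k$ and $\rho\le\lambda^{-16}$. For every $\Theta$ with unit columns and rank at most $k$, Algorithm 2 satisfies*

$$\mathfrak R(\Theta)\le(1+C\epsilon)\big(d\sqrt{kMT}+kM\sqrt T\big).$$

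**Corollary 4.2.** *For all $d,k,M,T$, a polynomial-time algorithm has regret $\widetilde O(\Gamma)$ on every instance. Its regret is at most $C\Gamma$ whenever $\rho\le c_0\log^{-16}(2d/k)$.*

We prove the theorem first and then its two main lemmas. Its hypotheses are in force for the rest of this section and in Lemmas A.1–A.5.

**Proof of Theorem 4.1.** We show that exploration and commitment each cost $(\frac12+O(\epsilon))\Gamma$.

*Budgets and durations.* The definition of $\rho$ gives

$$k\sqrt T\le T\rho,\qquad T\rho^2\ge1,\qquad \sqrt T\ge\lambda^{16}.$$

Since $N\le\min\{M,d^2/k\}\le\frac dk\min\{\sqrt{kM},d\}$, we have $n_2\ge k\sqrt T$. If $N=M$, then $n_2\le T\rho$. If $N<M$, then $N\ge d^2/(2\lambda^5k)$, so $n_2\le2\lambda^5k\sqrt T/\epsilon$. In both cases $n_2\le\lambda^6T\rho$.

The budgets $n_1,n_2,n_3$ and $k\sqrt T$ are therefore all at least $\lambda k$, so Lemmas A.2 and A.4 apply. Stage 1 lasts at most $T\rho$ rounds, and Stages 2 and 3 together last at most $\lambda^7T\rho$. The audit lasts at most $2T/\lambda^9$, and the repair at most $\lambda^8T\rho$. The sum is less than $T$.

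*The cost of exploration.* By Lemma A.4, Stage 1 costs at most $M\lambda n_1=\Gamma/\lambda$, and

$$\sum_m\mathbb E\Delta_m(b_m)\le\lambda^8\Gamma/T.\tag{1}$$

Playing the baselines throughout Stages 2 and 3 would thus cost at most $\lambda^{15}\rho\Gamma\le\Gamma/\lambda$. By Lemma A.2, the surcharges in these stages total at most

$$\tfrac12(1+\epsilon)^2(Nn_2+kM\sqrt T)\le\tfrac12(1+\epsilon)^2\Gamma.$$

Hence Stages 1–3 cost at most $(\frac12+C\epsilon)\Gamma$.

*The accuracy of $\hat a_m$.* Put $\delta_m=\|P_U^\perp\theta_m\|^2$ and $\hat\Delta_m=\Delta_m(\hat a_m)$. The vector $z_m$ equals the projection of $\theta_m$ onto $\operatorname{col}U+\mathbb Rb_m$, plus noise lying in that space. Also $\|\theta_m-b_m\|^2=2\Delta_m(b_m)$. Writing $\chi_m$ for the squared norm of the noise, we obtain

$$\|z_m-\theta_m\|^2\le\min\{\delta_m,2\Delta_m(b_m)\}+\chi_m,\qquad \mathbb E\chi_m\le\frac{k+1/\lambda}{\sqrt T}.\tag{2}$$

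Lemma A.3, (1) and (2) give the crude bound

$$\sum_m\mathbb E\hat\Delta_m\le5\lambda^8\Gamma/T.\tag{3}$$

For a sharp bound, note that $\lambda^5kN\le d^2$. Lemma 4.3 therefore gives $\mathbb E[\delta_m\mid S]\le\nu\ell_m(S)$, where

$$\nu=(1+4\epsilon)d^2/n_2,\qquad \ell_m(S)=\min\{\|c\|^2:\Theta_Sc=\theta_m\},$$

with $\min\emptyset=\infty$. Jensen's inequality and Lemma A.5 yield

$$T\sum_m\mathbb E\min\{\delta_m,2h\}\le\frac{T\nu kM}{N}+\frac{2Thk(M-N)}{N}.$$

The first term equals $(1+4\epsilon)\max\{d\sqrt{kMT},\epsilon kM\sqrt T\}$. The second vanishes if $N=M$. Otherwise it is at most $4\lambda^{15}(k/d)^2\Gamma\le4\Gamma/\lambda$. Since $h\le\lambda^{-6}$, Lemma A.3 and (2) now give

$$T\sum_m\mathbb E\min\{\hat\Delta_m,h\}\le(\tfrac12+C\epsilon)\Gamma.\tag{4}$$

*The cost of the audit.* By (3), Stage 4 costs at most $10\Gamma/\lambda$. The average audit reward is $1-\hat\Delta_m+g_m$, where $g_m\sim\mathcal N(0,1/T_0)$ is independent of $\hat\Delta_m$.

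*Tasks that pass.* A task with $\hat\Delta_m>h$ passes only if $g_m\ge\hat\Delta_m/2$. By Chebyshev's inequality, this has conditional probability at most $4/(T_0\hat\Delta_m^2)$. Hence

$$\mathbb E[\hat\Delta_m\mathbf 1\{m\notin\mathcal F\}]\le\mathbb E\min\{\hat\Delta_m,h\}+\frac4{T_0h}.$$

The last term is at most $4\rho/\lambda$, because $T\rho^2\ge1$. By (4), these tasks cost at most $(\frac12+C\epsilon)\Gamma$ in Stage 5.

*Tasks that fail.* Failure requires $\hat\Delta_m>h/4$ or $|g_m|>h/4$. Markov's inequality, Chebyshev's inequality and (4) give

$$\mathbb E|\mathcal F|\le\frac4h\sum_m\mathbb E\min\{\hat\Delta_m,h\}+\frac{16M}{T_0h^2}\le\frac{CM}{\lambda^{10}}.$$

Apply Lemma A.4 conditionally on the history so far. The repair costs at most $\lambda n_3\mathbb E|\mathcal F|\le C\Gamma/\lambda^2$. Playing its outputs costs at most $T\lambda^6\Gamma\rho/n_3=\Gamma/\lambda$. Adding all contributions proves the theorem. ∎

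The next lemma is the source of the exact constant. It makes no assumption on singular values.

**Lemma 4.3.** *Let $S$ be a fixed set of $N\ge1$ tasks, let $n\ge\lambda k$, and let $U=\mathrm{Subspace}(S,n)$. For every $c\in\mathbb R^N$,*

$$\mathbb E\|P_U^\perp\Theta_Sc\|^2\le(1+4\epsilon)\,\mu\,\|c\|^2,\qquad\text{where } \mu=\frac{\max\{d^2,\lambda^5kN\}}{n}.$$

**Proof.** Write the compact singular value decomposition as $\Theta_S=B\Sigma R^\top$, with rank $k'\le k$. For $x\in\mathbb R^{k'}$, define

$$f_i(x)=\min\{\|u\|^2:u\in\operatorname{col}U_i,\ B^\top u=x\},$$
$$g_i(x)=\min\{\|v\|^2:v\in\operatorname{col}V_i,\ R^\top v=x\}.$$

Let $\mathcal X\subseteq\mathbb R^{k'}$ be spanned by the coordinates $j$ with $\Sigma_{jj}^2\ge\mu$. Let $\bar f_i,\bar g_i\ge0$ be the least constants such that $\mathbb Ef_i(x)\le\bar f_i\|x\|^2$ and $\mathbb Eg_i(x)\le\bar g_i\|x\|^2$ on $\mathcal X$.

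*Initialization.* Take $u=Z_0(B^\top Z_0)^+x$. The matrices $B^\top Z_0$ and $P_B^\perp Z_0$ are independent. The mean of an inverse Wishart matrix gives

$$\mathbb E\|u\|^2=\Big(1+\frac{d-k'}{K-k'-1}\Big)\|x\|^2.$$

Thus $\bar f_0\le2d/k\le2^L$.

*Iteration.* The matrix defining $V_i$ is $R(\Sigma B^\top U_i)$ plus independent $\mathcal N(0,K/n_0)$ entries. Given $U_i$, let $u$ attain $f_i(\Sigma^{-1}x)$. Apply Lemma 4.4 below with $p=N$, $E=0$, $\nu=NK/n_0$ and coefficient vector $U_i^\top u$. This gives

$$\mathbb Eg_i(x)\le\|x\|^2+\frac{6NK}{n_0}\,\mathbb Ef_i(\Sigma^{-1}x).$$

The matrix defining $U_{i+1}$ is $B(\Sigma R^\top V_i)+(\widetilde\Theta-\Theta_S)V_i+Z$. By Lemma A.1(c), Lemma 4.4 applies to it with $p=d$ and $\nu=3d^2/n_0$. In the same way,

$$\mathbb Ef_{i+1}(x)\le\|x\|^2+\frac{18d^2}{n_0}\,\mathbb Eg_i(\Sigma^{-1}x).$$

The map $\Sigma^{-1}$ preserves $\mathcal X$ and has squared norm at most $1/\mu$ there. Therefore

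$$\bar g_i\le1+24\lambda^{-4}\bar f_i,\qquad \bar f_{i+1}\le1+18\lambda\bar g_i\le1+18\lambda+\bar f_i/2.$$

It follows that $\bar f_L\le37\lambda$ and $\bar g_L\le1+888\lambda^{-3}\le1+\epsilon$.

*The accurate step.* Split $R^\top c=x+x'$, with $x\in\mathcal X$ and $x'\perp\mathcal X$. Let $v$ attain $g_L(x)$. Then $\widehat\Theta v\in\operatorname{col}\bar U$ and

$$\Theta_Sc-\widehat\Theta v=B\Sigma x'-(\widehat\Theta-\Theta_S)v.$$

Given $v$, the columns of $\widehat\Theta-\Theta_S$ are independent and centered. By Lemma A.1(b),

$$\mathbb E\|P_{\bar U}^\perp\Theta_Sc\|^2\le\mu\|x'\|^2+(1+\epsilon)^2\frac{d^2}{n}\|x\|^2\le(1+\epsilon)^2\mu\|c\|^2.\tag{5}$$

*Truncation.* In step 4, $\bar UY=P_{\bar U}\Theta_S+\bar UZ'$, where $Z'$ has independent $\mathcal N(0,K/n_0)$ entries. The first summand has rank at most $k$, so

$$\|P_U^\perp P_{\bar U}\Theta_S\|\le\sigma_{k+1}(\bar UY)+\|Z'\|\le2\|Z'\|.$$

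Since $k\max\{N,k\}\le n\mu/\lambda^5$, we have

$$4\,\mathbb E\|Z'\|^2\le12K(N+K)/n_0\le240\lambda^{-4}\mu\le\epsilon\mu.$$

Finally, $\operatorname{col}U\subseteq\operatorname{col}\bar U$. By Pythagoras, truncation adds at most $\epsilon\mu\|c\|^2$ to (5), and $(1+\epsilon)^2+\epsilon\le1+4\epsilon$. ∎

It remains to analyze one noisy multiplication. The extra columns let us cancel the noise inside the signal space exactly.

**Lemma 4.4.** *Let $B\in\mathbb R^{p\times k'}$ have orthonormal columns, with $k'\le k$. Let $Y=BH+E+Z\in\mathbb R^{p\times K}$, where $H$ is fixed, $Z$ has independent $\mathcal N(0,\nu/p)$ entries, and $E$ is independent of $Z$. Suppose*

$$\mathbb E[E^\top P_BE]\preceq\frac{k\nu}{p}I,\qquad \mathbb E[E^\top P_B^\perp E\mid B^\top E]\preceq\nu I.\tag{6}$$

*For each fixed $c\in\mathbb R^K$, there is a random $y\in\operatorname{col}Y$ with $B^\top y=Hc$ and*

$$\mathbb E\|y\|^2\le\|Hc\|^2+6\nu\|c\|^2.$$

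**Proof.** By scaling, assume $\|c\|=1$. Let the columns of $J\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $c^\perp$. Put

$$z=B^\top(E+Z)c,\qquad F=B^\top YJ.$$

By (6), $\mathbb E\|z\|^2\le2k\nu/p$.

Condition on $E$ and $Zc$. Then $z$ is fixed, and $F$ is a fixed matrix plus independent $\mathcal N(0,\nu/p)$ entries. In particular, $F$ has full row rank almost surely. Rotate $\mathbb R^{k'}$ so that $z=\|z\|e_1$.

The quantity $\|F^+e_1\|^{-2}$ is the squared distance from the first row of $F$ to the span of the other rows. Given those rows, it is $\nu/p$ times a noncentral chi-squared variable with $K-k'\ge k+2$ degrees of freedom. Hence

$$\mathbb E\|F^+z\|^2\le\frac{p}{\nu k}\,\mathbb E\|z\|^2\le2.$$

Set $c'=c-JF^+z$ and $y=Yc'$. Then $B^\top y=Hc$ and $\mathbb E\|c'\|^2\le3$. The vector $c'$ depends only on $B^\top E$ and $B^\top Z$. The matrix $P_B^\perp Z$ is centered and independent of $(E,B^\top Z)$. Thus (6) gives $\mathbb E\|P_B^\perp y\|^2\le2\nu\,\mathbb E\|c'\|^2\le6\nu$. ∎

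## 5 Main Results for Multi-Task Linear Bandits: The Lower Bound

We now show that the two costs in $\Gamma$ add, and that neither leading coefficient can be lowered.

**Theorem 5.1.** *Let $\epsilon\in(0,1/2]$ and $\rho\le\epsilon^7$. Then*

$$\mathfrak R^*\ge\Big(d-3k-C\sqrt{d\log(d/\epsilon)}\Big)_+\sqrt{kMT}+\Big(k-C\sqrt{k\log(k/\epsilon)}\Big)_+M\sqrt T-C\epsilon\Gamma.$$

**Corollary 5.2.** *Consider a sequence of parameters satisfying*

$$\text{(i)}\ \ k=o(d+M),\qquad\text{(ii)}\ \ \rho\log^{16}(2d/k)\to0.$$

*Then $\mathfrak R^*\le(1+o(1))\Gamma$. If also* (iii) *$k+d^2/M\to\infty$, then*

$$\mathfrak R^*=(1+o(1))\big(d\sqrt{kMT}+kM\sqrt T\big).$$

None of the three conditions can simply be deleted from the last statement.

- If $d=k=M\to\infty$ and $T$ is large, applying Theorem 4.1 to each task separately gives regret at most $(\frac12+o(1))\Gamma$.
- The zero action has regret $MT=\Gamma/\rho$, which is $o(\Gamma)$ if $\rho\to\infty$.
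- If $d=k=1$, each task only requires testing a sign, and the regret is $o(M\sqrt T)$ as $T\to\infty$.

### 5.1 Proof of Theorem 5.1

We split the regret around the *final* posterior mean. One part is the final estimation error. The other is the spread of the actions, which limits the information collected. Lemma 5.3 below trades these two parts against each other.

**The prior.** For every $M\ge k$, there are unit vectors $w_1^0,\dots,w_M^0\in\mathbb R^k$ with $\sum_mw_m^0w_m^{0\top}=(M/k)I$. These are unit-norm tight frames [Goyal et al., 2001]. Put

$$\gamma_1=\sqrt T,\qquad\gamma_2=\sqrt{MT/k},\qquad\zeta=\rho/\epsilon\le1.$$

Draw independent vectors $u_m\sim\mathcal N(0,(\epsilon\gamma_1)^{-1}P_{w_m^0}^\perp)$. Independently, draw $G\in\mathbb R^{(d-k)\times k}$ with independent $\mathcal N(0,(\epsilon\gamma_2)^{-1})$ entries. Define

$$w_m=w_m^0+u_m,\qquad\theta_m=\operatorname{dir}\big((w_m,Gw_m)\big),\qquad\psi_m=(w_m,Gw_m^0).$$

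The matrix $\Theta$ has unit columns and rank at most $k$.

Since $\rho=k/\gamma_1+d/\gamma_2$, both $\mathbb E\|u_m\|^{2j}$ and $\mathbb E\|G\|^{2j}$ are at most $C\zeta^j$ for $j=1,2$. Moreover,

$$\|\theta_m-\psi_m\|\le\|u_m\|^2+\|G\|^2(1+\|u_m\|^2)+\|G\|\|u_m\|.$$

Hence $\mathbb E\|\theta_m-\psi_m\|^2\le C\zeta^2$.

**Decomposing the regret.** Fix an algorithm and let $\bar{\mathfrak R}$ be its regret averaged over the prior. We may assume $\bar{\mathfrak R}\le\Gamma$. Define $\mathcal L=\sum_{t,m}\mathbb E\|a_{t,m}-\psi_m\|^2$.

On the unit ball, $\Delta_m(a)\ge\frac12\|a-\theta_m\|^2$. The triangle inequality gives $\sqrt{\mathcal L}\le\sqrt{2\bar{\mathfrak R}}+C\zeta\sqrt{MT}$. Since $MT\zeta^2\le\epsilon^2\Gamma$,

$$\mathcal L\le2\bar{\mathfrak R}+C\epsilon\Gamma\le C\Gamma.\tag{7}$$

Write $a_{t,m}=(x_{t,m},y_{t,m})\in\mathbb R^k\times\mathbb R^{d-k}$. Let $\hat u_m$ and $\widehat G$ be the posterior means given the complete history. Every action is measurable with respect to that history. Orthogonality of conditional expectation and the frame identity therefore give $\mathcal L=\mathcal L_1+\mathcal L_2$, where

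$$\mathcal L_1=\gamma_1^2\sum_m\mathbb E\|u_m-\hat u_m\|^2+\sum_{t,m}\mathbb E\|x_{t,m}-w_m^0-\hat u_m\|^2,$$

$$\mathcal L_2=\gamma_2^2\,\mathbb E\|G-\widehat G\|_F^2+\sum_{t,m}\mathbb E\|y_{t,m}-\widehat Gw_m^0\|^2.$$

**The cost of the representation.** Suppose $d>3k$ and fix $j\in[k]$. Condition on all the $u_m$, on the columns $G(i)$ with $i\ne j$, and on the projection of $G(j)$ onto their span. The remaining part $\xi$ of $G(j)$ is an isotropic Gaussian vector in the orthogonal complement $\mathcal H$ of that span. Its dimension is $n=d-2k+1$.

Put $\bar w_m=\operatorname{dir}(w_m)$. Then $\theta_m$ is the direction of

$$(\bar w_m,G\bar w_m)=o_m+\bar w_m(j)\,(0,\xi),$$

where $o_m$ is fixed, $\|o_m\|\ge1$, and $o_m\perp\{0\}\times\mathcal H$. Lemma 5.3 applies with

$$\gamma=\gamma_2,\qquad s(\xi)=\sqrt M\|\xi\|^2,\qquad\beta_m=\bar w_m(j)^2/\sqrt M.$$

Here $T\operatorname{Var}s=2nk/\epsilon^2$, so $\kappa\le C\log(d/\epsilon)$.

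Take $\hat\xi$ to be the projection of $\widehat G(j)$ onto $\mathcal H$. Let $Q$ project onto $\mathcal H\cap(\operatorname{col}\widehat G)^\perp$, which has dimension at least $d-3k$. The information term of the lemma satisfies

$$\|QA_m^\top a_{t,m}\|^2\le\bar w_m(j)^2\,\|y_{t,m}-\widehat Gw_m^0\|^2.$$

Average over the conditioning and sum over $j$. Since $\sum_j\bar w_m(j)^2=1$ and $k\gamma_2=\sqrt{kMT}$, we obtain

$$\mathcal L_2\ge2\Big(d-3k-C\sqrt{d\log(d/\epsilon)}\Big)\sqrt{kMT}-\epsilon\Gamma.\tag{8}$$

For $d\le3k$, this inequality is trivial.

**The cost of the individual tasks.** Suppose $k\ge2$ and fix $m$. Condition on $G$ and on all $u_{m'}$ with $m'\ne m$. Apply Lemma 5.3 to $\xi=u_m$, with $n=k-1$ and $\gamma=\gamma_1$. Take $s=\|(w_m,Gw_m)\|^2$ and $\beta_m=1$. For every other task, $A_{m'}=0$ and $\beta_{m'}=0$.

Up to an additive constant,

$$s=2\langle G^\top Gw_m^0,u_m\rangle+u_m^\top(I+G^\top G)u_m.$$

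The two summands are uncorrelated given $G$, so

$$T\operatorname{Var}(s\mid G)\le\frac{4\sqrt T\,\|G\|^4}{\epsilon}+\frac{2k(1+\|G\|^2)^2}{\epsilon^2}.$$

The expectation of the right side is at most $Ck\epsilon^{-2}(1+\sqrt T\zeta^2)$. Jensen's inequality gives $\mathbb E\kappa\le C\log(k/\epsilon)+\sqrt T\zeta^2$. Because $MT\zeta(k/\sqrt T)^{1/2}\le\Gamma\sqrt\rho/\epsilon\le\epsilon\Gamma$, it follows that

$$M\sqrt T\;\mathbb E\sqrt{k\kappa}\le CM\sqrt{kT\log(k/\epsilon)}+\epsilon\Gamma.\tag{9}$$

Take $\hat\xi=\hat u_m$. Let $Q_m$ project onto $\{w_m^0,\hat u_m\}^\perp\subseteq\mathbb R^k$, which has dimension at least $k-2$. Then

$$\|Q_mA_m^\top a_{t,m}\|=\|Q_m(x_{t,m}+G^\top y_{t,m})\|\le\|x_{t,m}-w_m^0-\hat u_m\|+\|G\|\|y_{t,m}\|.$$

To control the last term, (7) gives $\sum_{t,m}\mathbb E\|y_{t,m}\|^2\le2\mathcal L+2MT\,\mathbb E\|G\|^2\le CMT\zeta$. Using Cauchy–Schwarz, $\|y_{t,m}\|\le1$ and $\rho\le\epsilon^7$, we get

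$$\sum_{t,m}\mathbb E\big[\|G\|^2\|y_{t,m}\|^2\big]\le CMT\zeta^{3/2}\le C\epsilon^2\Gamma.$$

A second use of Cauchy–Schwarz and (7) gives

$$\sum_{t,m}\mathbb E\|Q_mA_m^\top a_{t,m}\|^2\le\sum_{t,m}\mathbb E\|x_{t,m}-w_m^0-\hat u_m\|^2+C\epsilon\Gamma.$$

Sum the conclusions of Lemma 5.3 over $m$ and use (9). This yields

$$\mathcal L_1\ge2\Big(k-C\sqrt{k\log(k/\epsilon)}\Big)M\sqrt T-C\epsilon\Gamma.\tag{10}$$

For $k=1$, this is trivial when $C$ is large enough.

Since $\mathcal L_1,\mathcal L_2\ge0$, we may take positive parts of the coefficients in (8) and (10). Combining them with (7) proves the theorem. ∎

We finish with the lemma. Normalizing the parameters makes the posterior non-Gaussian. However, all the normalizers depend on a single scalar, so a change of measure with logarithmic cost restores a Gaussian posterior.

**Lemma 5.3.** *Let $\gamma>0$ and $\xi\sim\mathcal N(0,(\epsilon\gamma)^{-1}I_n)$. Let $\theta_m=\operatorname{dir}(o_m+A_m\xi)$ for fixed $o_m,A_m$. Suppose that*

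$$\|o_m+A_m\xi\|^2=\alpha_m+\beta_ms(\xi)\ge1$$

*for a scalar function $s$ of finite variance and constants $\alpha_m,\beta_m$ with $\sum_m\beta_m^2\le1$. Put $\kappa=\frac18+\frac12\log(1+T\operatorname{Var}s)$. For any algorithm, let $\hat\xi$ and $Q$ be functions of the complete history, where $Q$ is an orthogonal projection of rank at least $n'$. Then*

$$\gamma^2\,\mathbb E\|\xi-\hat\xi\|^2+\sum_{t,m}\mathbb E\|QA_m^\top a_{t,m}\|^2\ge2\gamma\big(n'-\sqrt{n\kappa}\big)-\epsilon\gamma n.$$

**Proof.** Let $\tilde s=s(\xi)+g/\sqrt T$, with $g$ an independent standard Gaussian. Let $P$ be the joint law of $\xi$, $\tilde s$ and the history.

Define a second law $P'$ as follows. The vector $\xi$ has the same prior, and $\tilde s\sim\mathcal N(\mathbb Es,\operatorname{Var}s+1/T)$ is independent of it. The same algorithm then plays against the parameters

$$\theta_m'=(o_m+A_m\xi)/\tau_m,\qquad\tau_m=\sqrt{\max\{1,\alpha_m+\beta_m\tilde s\}}.$$

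Both normalizers are at least one. Hence, under $P$,

$$\|\theta_m-\theta_m'\|\le\big|\tau_m-\|o_m+A_m\xi\|\big|\le\frac{|\beta_m||g|}{2\sqrt T}.$$

The chain rule for relative entropy gives

$$\mathrm{KL}(P\|P')\le\tfrac12\log(1+T\operatorname{Var}s)+\frac T2\sum_m\mathbb E_P\|\theta_m-\theta_m'\|^2\le\kappa.$$

Under $P'$, given $\tilde s$, the mean rewards are affine in $\xi$. Given also the history, $\xi$ is therefore Gaussian. Since $\tau_m\ge1$, its precision matrix is at most

$$\Lambda=\epsilon\gamma I+\sum_{t,m}A_m^\top a_{t,m}a_{t,m}^\top A_m.$$

Condition further on $(I-Q)\xi$. Then $Q\xi$ is Gaussian on the range of $Q$, and its precision eigenvalues $\pi_i$ satisfy $\sum_i\pi_i\le\operatorname{tr}(Q\Lambda)$.

Fix $v>0$. A Gaussian variable $W$ with variance $1/\pi_i$ and arbitrary mean satisfies

$$\mathbb Ee^{-v\gamma^2W^2}\le\Big(1+\frac{2v\gamma^2}{\pi_i}\Big)^{-1/2}\le\exp\Big(-\frac{v\gamma^2}{\pi_i+v\gamma^2}\Big),$$

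where we used $\log(1+x)\ge2x/(2+x)$. By the arithmetic–geometric mean inequality,

$$\pi_i+\frac{\gamma^2}{\pi_i+v\gamma^2}\ge2\gamma-v\gamma^2.$$

Thus $X=\gamma^2\|Q(\xi-\hat\xi)\|^2+\operatorname{tr}(Q\Lambda)$ satisfies

$$\log\mathbb E_{P'}e^{-vX}\le-2v\gamma n'+v^2\gamma^2n.$$

The Donsker–Varadhan inequality yields $\mathbb E_PX\ge2\gamma n'-v\gamma^2n-\kappa/v$. Take $v=\sqrt{\kappa/n}/\gamma$. The claim follows because $\operatorname{tr}(Q\Lambda)\le\epsilon\gamma n+\sum_{t,m}\|QA_m^\top a_{t,m}\|^2$. ∎

## 6 Conclusion

Under the conditions of Corollary 5.2, the minimax regret is asymptotic to $d\sqrt{kMT}+kM\sqrt T$. It is attained in polynomial time without task diversity.

We do not determine the exact constant when $k$ is bounded and $M\gtrsim d^2$, when $d$, $k$ and $M$ are all comparable, or when the horizon is within a polylogarithmic factor of $k^2+d^2k/M$. The powers of $\lambda$ in Theorem 4.1 are not optimized, and the resulting thresholds are far too large for practical use. The proofs use the unit ball, unit-norm parameters and Gaussian noise of the original model. The exact constant for sequentially arriving tasks is a natural next question.

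## A Technical Lemmas and Omitted Proofs

**Lemma A.1.**

*(a) A probe of $u$ yields an observation $\langle u,\theta_m\rangle+\mathcal N(0,1/\epsilon)$. Its regret is at most $2\Delta_m(b)+(1+\epsilon)\epsilon/2$.*

*(b) $\mathrm{Lin}(n)$ is unbiased, with mean squared error at most $(1+\epsilon)d^2/n$.*

*(c) Let $\widetilde\Theta$ have columns $\mathrm{Sign}(n)$ for the tasks in $S$. Let $B$ be an orthonormal basis of $\operatorname{col}\Theta_S$, and fix $V$ with $\|V\|\le1$. Then $E=(\widetilde\Theta-\Theta_S)V$ satisfies (6) with $p=d$ and $\nu=3d^2/n$.*

**Proof.** (a) Let $r^\pm$ be the two rewards. The statistic

$$c_1\frac{r^++r^-}{2\sqrt{1-\epsilon/2}}+c_2\frac{r^+-r^-}{2\sqrt{\epsilon/2}}$$

is Gaussian with mean $\langle u,\theta_m\rangle$ and variance $c_1^2/(2-\epsilon)+c_2^2/\epsilon\le1/\epsilon$. Add independent Gaussian noise to make the variance exactly $1/\epsilon$.

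The regret is $2-2\sqrt{1-\epsilon/2}\,(1-\Delta_m(b))$. The stated bound follows from

$$1-\sqrt{1-x}\le x(1+x)/2\qquad(0\le x\le1).\tag{11}$$

(b) We have $\mathbb E[y_iu_i]=\theta_m/d$. The mean squared error is at most $(d^2/q)\,\mathbb Ey_i^2=(d^2/q)(1/d+1/\epsilon)$, and $q\ge n/\epsilon$.

(c) Rotational symmetry and $\|\theta_m\|=1$ give $\mathbb E[\operatorname{sign}(y_i)u_i]=\omega\theta_m$. So the estimator is unbiased. For $x\in[0,1]$, concavity gives $\Pr(|g|\le x)\ge2x/3$. Therefore $\omega\ge2\sqrt\epsilon/(3d)$ and $1/(\omega^2q)\le\nu$.

The columns are independent and $\mathbb E\|B^\top u_i\|^2\le k/d$. Hence $\mathbb E\|B^\top Ec\|^2\le(k\nu/d)\|Vc\|^2$ for every $c$. This is the first inequality in (6).

For the second, condition on all pairs $(B^\top u_i,y_i)$ across all tasks. These determine $B^\top E$. The vectors $P_B^\perp u_i$ remain independent and symmetric, with norms at most one. Thus the conditional mean of $\|P_B^\perp Ec\|^2$ is at most $\|Vc\|^2/(\omega^2q)\le\nu\|c\|^2$. ∎

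**Lemma A.2.** *Let $n\ge\lambda k$. A call to $\mathrm{Subspace}(S,n)$, or to $\mathrm{Coord}(U,n)$ with $k$ columns, lasts at most $\lambda n/6$ rounds. Its surcharge is at most $(1+\epsilon)^2n/2$ per participating task.*

**Proof.** On each task, $\mathrm{Subspace}$ makes $L+2$ calls to $\mathrm{Coord}$, $L$ calls to $\mathrm{Sign}$, and one call to $\mathrm{Lin}$. The number of probes is at most

$$\frac n\epsilon\Big(1+\frac{2L+2}{\lambda}\Big)+(L+2)K+L+1\le\frac n\epsilon+0.3n+10Lk\le\frac{(1+\epsilon)n}{\epsilon}.$$

The last step uses $10Lk=\epsilon\lambda k\le n/2$. The same final bound holds for $\mathrm{Coord}(U,n)$, which uses at most $n/\epsilon+k$ probes.

The duration is therefore at most $3n/\epsilon\le\lambda n/6$. Lemma A.1(a) bounds the surcharge. ∎

**Lemma A.3.** *Let $\delta=\|z-\theta_m\|^2$ and $\Delta=\Delta_m(\operatorname{dir}z)$. Then $\Delta\le2\delta$. For $0<h<1/2$,*

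$$\min\{\Delta,h\}\le(\tfrac12+h)\min\{\delta,2h\}.$$

**Proof.** If $\delta<1$, the angle between $z$ and $\theta_m$ is acute and its squared sine is at most $\delta$. By (11), $\Delta\le\delta(1+\delta)/2$. If $\delta\ge1$, then $\Delta\le2\le2\delta$. This proves the first claim, and the second when $\delta\le2h$. When $\delta>2h$, the right side of the second claim is at least $h$. ∎

**Lemma A.4.** *For $n\ge\lambda k$, $\mathrm{Rough}(S,n)$ lasts at most $\lambda n/3$ rounds and costs at most $\lambda n$ per task in $S$. Its outputs $a_m$ satisfy*

$$\sum_{m\in S}\mathbb E\Delta_m(a_m)\le\lambda^6\Gamma\rho/n.$$

**Proof.** The duration follows from Lemma A.2, and the cost from $\Delta_m\le2$. Apply Lemma 4.3 to each of the at most $k$ right singular vectors of $\Theta_S$ with nonzero singular value. This gives

$$\mathbb E\|P_U^\perp\Theta_S\|_F^2\le3k(d^2+\lambda^5kM)/n.$$

The coordinate measurements add at most $k^2M/n$ to the total mean squared error. By Lemma A.3, the sum of the expected gaps is at most $\lambda^6(d^2k+k^2M)/n$. Finally, $d^2k+k^2M\le MT\rho^2=\Gamma\rho$. ∎

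**Lemma A.5** (after Cohen et al. [2015]). *Let $S$ be a uniformly random set of $N$ tasks. For $\nu,h>0$,*

$$\sum_m\mathbb E\min\{\nu\ell_m(S),2h\}\le\frac{\nu kM}{N}+\frac{2hk(M-N)}{N}.$$

**Proof.** For any set $S'$, the values $\ell_m(S')$ with $m\in S'$ are the diagonal entries of the projection onto the row space of $\Theta_{S'}$. Their sum is at most $k$. So the tasks in $S$ contribute at most $\nu k$.

For $m\notin S$, write $\ell=\ell_m(S)$. Then

$$\ell_m(S\cup\{m\})=\min_x\{x^2+(1-x)^2\ell\}=\frac{\ell}{1+\ell},$$

with value $1$ when $\ell=\infty$. Also $\min\{\nu\ell,2h\}\le(\nu+2h)\ell/(1+\ell)$.

If $m$ is uniform outside $S$, then, given $S\cup\{m\}$, it is uniform in that set. Hence $\mathbb E\,\ell_m(S\cup\{m\})\le k/(N+1)$. The tasks outside $S$ therefore contribute at most $(M-N)(\nu+2h)k/N$. Adding the two contributions gives the claim. ∎

**Proof of Corollary 4.2.** An algorithm for dimension $\bar d\ge d$ can be run in dimension $d$. Pad the parameters with zeros and play the first $d$ coordinates of each action. The rewards and regret are unchanged.

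For each $\epsilon$, there is an integer $C_\epsilon$ such that $d\ge C_\epsilon k$ implies $d\ge\lambda^8k$. Take $\epsilon=1/2$ and pad to $\bar d=\max\{d,C_\epsilon k\}$. This changes $\Gamma$, $\rho$ and $\lambda$ by at most constant factors. Theorem 4.1 gives regret at most $C\Gamma$ when $\rho\le c_0\log^{-16}(2d/k)$. Otherwise, the zero action has regret $MT=\Gamma/\rho=\widetilde O(\Gamma)$. ∎

**Proof of Corollary 5.2.** Fix $\epsilon$. Condition (i) gives

$$\frac{k\sqrt{kMT}}{\Gamma}\le\min\Big\{\frac kd,\sqrt{\frac kM}\Big\}\to0.\tag{12}$$

Padding to $\bar d=\max\{d,C_\epsilon k\}$ therefore changes $\Gamma$ and $\rho$ by factors $1+o(1)$. By (ii), Theorem 4.1 eventually applies to the padded problem. Thus $\limsup\mathfrak R^*/\Gamma\le1+C\epsilon$.

For the lower bound, (ii) eventually gives $\rho\le\epsilon^7$. Apart from (12) and $C\epsilon$, the losses in Theorem 5.1 relative to $\Gamma$ are constant multiples of

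$$\frac{\sqrt{d\log(d/\epsilon)}}{d+\sqrt{kM}}\qquad\text{and}\qquad\frac{\sqrt{k\log(k/\epsilon)}}{k+d\sqrt{k/M}}.$$

Each is at most $\sqrt{\log(x/\epsilon)/x}$, where $x$ is its denominator. The denominators tend to infinity by (i) and (iii), respectively. Hence $\liminf\mathfrak R^*/\Gamma\ge1-C\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
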